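# Architecture-free generalization theory via $\ell_1$ Jacobian regularization for deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the entrywise $\ell_1$ norm of the input Jacobian is a surrogate for adversarial training against $\ell_\infty$ attacks. The generalization bound proposed for it grows with the number $P$ of parameters. We ask what the penalty can guarantee when depth, width and weights are all unrestricted. For standard Gaussian inputs in dimension $d$, we show that $P$ can be replaced by $e^{O(1/\lambda^2)}\log d$, where $\lambda$ is the regularization coefficient. That many labeled samples suffice to find a network whose regularized risk at strength $\lambda$ nearly matches the best regularized risk at strength $2\lambda$. In high dimension, no learning rule can improve the order of the exponent or the factor $\log d$. The same sample size, with the attack radius in place of $\lambda$, is necessary and sufficient for competing with the most robust of all classifiers, up to constant factors in radius and risk. The proof bounds the entropy of a Fourier spectrum after splitting each Gaussian coordinate into independent scales.

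## 1. Introduction

To first order, the sensitivity of a model to $\ell_\infty$ attacks is the $\ell_1$ norm of its input gradient (Simon-Gabriel et al., 2019). For a network $f:\mathbb R^d\to\mathbb R^k$, Wu and Li (2024) accordingly proposed the surrogate risk
$$
\hat R_\lambda(f)=\mathbb E\,\ell(f(x),y)+\lambda J(f),\qquad J(f)=\mathbb E\,\|\nabla_xf(x)\|_{1,1}. \tag{1}
$$
Our $\lambda$ collects their regularization parameter, attack intensity and Lipschitz constant. For networks with $P$ parameters and empirical Jacobian norm at most $r$, they state Rademacher complexity bounds of order $r\sqrt{P/n}$, up to logarithms.

Such bounds are informative only when $n>P$, whereas their experiments use about $10^5$ parameters and $10^3$ samples. This leaves open whether the penalty controls capacity by itself. *If the architecture is unrestricted, how many labeled samples are needed to attain the risk (1)?*

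This study makes three contributions. Firstly, we construct one finite dictionary, of log-cardinality $e^{O(1/\epsilon^2)}\log d$, whose convex hull approximates every bounded network $f$ to within $\epsilon J(f)$. Secondly, since this error has the same form as the penalty, it can be absorbed into (1). We obtain $n^{-1/2}$ learning guarantees, for both the surrogate risk and the true adversarial risk, in which no architectural quantity appears. Thirdly, we prove matching lower bounds using bias-free ReLU networks. In particular, the minimax excess risk under the sole constraint $J(f)\le r$ has order $r/\sqrt{\log(n/\log d)}$ in high dimension.

**Notations.** The coordinates of $x$ are $x^1,\dots,x^d$, and $\|A\|_{1,1}=\sum_{i,j}|A_{ij}|$. The standard Gaussian measure on $\mathbb R$ is $\gamma$, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Logarithms are natural unless indicated, and $\operatorname{sign}(0)=1$. We put $\eta(s)=s\log(1/s)$ and $\operatorname{Ent}(h^2)=\eta(\mathbb Eh^2)-\mathbb E\eta(h^2)$. The letters $c,C$ denote positive absolute constants.

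## 2. Related works

**Robust generalization.** Bounds on adversarial Rademacher complexity restrict the weight norms or the size of the network (Yin et al., 2019; Xiao et al., 2024). Under Gaussian inputs, bounded Euclidean surface area also permits learning (Klivans et al., 2008; Pesenti et al., 2026), and Lange et al. (2026) study agnostic learning of robust classifiers in Gaussian space. The surface area bounds need a number of samples polynomial in $d$, and Section 4.4 shows that a Euclidean penalty cannot avoid this. Our comparison at a larger attack radius is the tolerant model of Ashtiani et al. (2023). Bounding the risk of a network through a simpler approximant is familiar from distillation (Hsu et al., 2021).

**Influences and sparsity.** The quantity $J(f)$ is the functional form of the total geometric influence of Keller et al. (2012). Small total influence forces approximate dependence on few coordinates (Friedgut, 1998; Austin, 2016; Bouyrie, 2017). Biau (2026) used this principle to estimate monotone functions of influence $r$ on the discrete cube with error $O(r/\sqrt{\log n})$. Reducing the number of coordinates does not give our bound: keeping all interactions of order $1/\epsilon$ among $e^{O(1/\epsilon^2)}$ coordinates costs $e^{O(1/\epsilon^3)}$ terms.

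The closest technical work is Kelman et al. (2020). They showed that a Boolean function on the uniform cube with total influence $I$ is concentrated on $e^{O(I\log I)}$ Fourier coefficients. We borrow their idea of partitioning the variables at random and comparing a spectrum with those of its restrictions; see also Han (2025). Treating all variables alike would leave an extra factor $\log(1/\epsilon)$ in our exponent. On the cube, the Fourier entropy–influence conjecture (Friedgut and Kalai, 1996) predicts that such a logarithm can be removed. We remove it for Gaussian inputs unconditionally.

## 3. Problem setup

The samples $(x_i,y_i)_{i\le n}$ are independent copies of $(x,y)$. Unless stated otherwise, $x\sim N(0,I_d)$. The conditional law of $y\in\{1,\dots,k\}$ is arbitrary. Let $\mathcal F_{\rm net}$ consist of all ReLU networks
$$
\theta_L\sigma(\theta_{L-1}\cdots\sigma(\theta_1x)\cdots)
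$$
of any depth, width and weights, with each output clipped to $[-B,B]$. Our upper bounds hold for every nonempty class $\mathcal F$ of Lipschitz maps into $[-B,B]^k$, with no common bound on their Lipschitz constants.

The loss $\ell(\cdot,y)$ is assumed $1$-Lipschitz for $\|\cdot\|_1$ and $\sqrt2$-Lipschitz for $\|\cdot\|_2$. Cross entropy has both properties (Wu and Li, 2024, Lemma 2). We write $R$ and $R_n$ for the expected and empirical risks. For a Borel classifier $\psi:\mathbb R^d\to\{1,\dots,k\}$, the adversarial risk is
$$
\tilde R_\rho(\psi)=\mathbb P\big(\psi(x')\ne y\text{ for some }x'\text{ with }\|x'-x\|_\infty\le\rho\big).
$$

**Definition 1 (Rademacher complexity).** For a real-valued class $\mathcal U$ and independent uniform signs $\xi_i$, put $\mathcal R_S(\mathcal U)=\mathbb E_\xi\sup_{u\in\mathcal U}\frac1n\sum_i\xi_iu(x_i,y_i)$.

**Proposition 1** (Mohri et al., 2018; Maurer, 2016).

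1. *If $\mathcal U$ takes values in an interval of length $b$, then with probability at least $1-\delta$, the mean of every $u\in\mathcal U$ exceeds its empirical mean by at most $2\mathcal R_S(\mathcal U)+3b\sqrt{\log(2/\delta)/(2n)}$.*
2. *If $\mathcal H$ is finite and $[-1,1]$-valued, then $\mathcal R_S(\operatorname{conv}\mathcal H)\le\sqrt{2\log|\mathcal H|/n}$.*
3. *For a scalar class $\mathcal G_0$, the loss class of $\mathcal G_0^k$ has Rademacher complexity at most $2k\,\mathcal R_S(\mathcal G_0)$.*

**Definition 2 (Influence and spectrum).** Let $\Omega=\prod_{v\in V}\Omega_v$ be a finite product of finite probability spaces. Let $\omega^v$ be $\omega$ with coordinate $v$ independently resampled. For $F:\Omega\to\mathbb R$ and $A\subseteq V$, put
$$
I_v(F)=\mathbb E|F(\omega)-F(\omega^v)|,\qquad I_A(F)=\sum_{v\in A}I_v(F).
$$
Fix orthonormal bases $(\chi_{v,a})_a$ of $L^2(\Omega_v)$ with $\chi_{v,0}=1$. Write $\chi_\alpha=\prod_v\chi_{v,\alpha_v}$ and $\hat F(\alpha)=\mathbb EF\chi_\alpha$, and let $|\alpha|$ count the nonzero entries of $\alpha$.

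If $F$ is $\{-1,1\}$-valued, then $\hat F(\alpha)^2$ is a probability distribution, called the spectral distribution, and
$$
I_v(F)=\tfrac12\mathbb E(F(\omega)-F(\omega^v))^2=\sum_{\alpha:\alpha_v\ne0}\hat F(\alpha)^2. \tag{2}
$$

We use the logarithmic Sobolev inequality for finite products, with a simplified constant.

**Proposition 2** (Diaconis and Saloff-Coste, 1996). *If every atom of $\Omega_v$ has mass at least $e^{-\kappa_v}$, where $\kappa_v\ge1$, then every $h:\Omega\to\mathbb R$ satisfies*
$$
\operatorname{Ent}(h^2)\le\tfrac32\sum_v\kappa_v\,\mathbb E(h(\omega)-h(\omega^v))^2 .
$$

## 4. Main results

### 4.1. Spectral concentration at several scales

Suppose that $V$ is partitioned into groups $V_1,\dots,V_M$, and that Proposition 2 applies with $\kappa_v=\kappa_j$ on $V_j$. Given integers $q_j\ge0$ and a number $\Lambda>0$, define
$$
Q=\sum_j4^{q_j},\qquad \beta_j=2^{-q_j}+\frac{(11+3j+6q_j)\kappa_j}{\Lambda}. \tag{3}
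$$

**Lemma 1.** *For $F:\Omega\to\{-1,1\}$, let $\mathcal A=\{\alpha:|\alpha|\le Q,\ \hat F(\alpha)^2\ge e^{-\Lambda}\}$. Then*
$$
\sum_{\alpha\notin\mathcal A}\hat F(\alpha)^2\le\sum_j\beta_jI_{V_j}(F).
$$

The parameter $q_j$ can be chosen separately in each group. A group with very small atoms has a large $\kappa_j$. If it also has little influence, we can place it early and give it a small $q_j$. Because the bound is linear in the influences, it passes to real-valued functions through their level sets.

**Lemma 2.** *Suppose $|\Omega_v|\le K$ for all $v$. There is a set $\mathcal T$ of $\{-1,1\}$-valued functions, with $\log|\mathcal T|\le2e^{2\Lambda}Q\log(2K|V|)$, such that every $F:\Omega\to[-1,1]$ has a $G\in\operatorname{conv}\mathcal T$ satisfying*
$$
\mathbb E|F-G|\le2\sum_j\beta_jI_{V_j}(F).
$$

### 4.2. One dictionary for all networks

We next generate each Gaussian coordinate from independent variables, one for each dyadic range of its magnitude.

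**Lemma 3.** *Let $M\ge6$, $T=2^M$ and $t_j=2^{M-j}$. There is a product space as above, with*
$$
|V_j|=d,\qquad |\Omega_v|\le2T^2+3,\qquad \kappa_j=2t_j^2+M+3,
$$
*and a coupling of $\omega$ with $x\sim N(0,I_d)$, having the following property. For every Lipschitz $f:\mathbb R^d\to\mathbb R$, the function $F(\omega)=\mathbb E[f(x)\mid\omega]$ satisfies*
$$
\mathbb E|f(x)-F(\omega)|\le\frac{3J(f)}T,\qquad I_{V_j}(F)\le\frac{8J(f)}{t_j}.
$$

The groups with the smallest atoms therefore have the smallest influence bounds, which is the situation Lemma 1 exploits.

**Theorem 1.** *For each $\epsilon\in(0,1]$ there is a finite set $\mathcal H_\epsilon$ of functions $\mathbb R^d\to[-1,1]$, depending only on $d$ and $\epsilon$, with*
$$
\log|\mathcal H_\epsilon|\le P_\epsilon:=e^{C/\epsilon^2}\log(2d),
$$
*such that every Lipschitz $f:\mathbb R^d\to[-1,1]$ has a $g\in\operatorname{conv}\mathcal H_\epsilon$ with $\mathbb E|f-g|\le\epsilon J(f)$.*

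*If $x$ is instead uniform on $[0,1]^d$, the same holds with $P_\epsilon=(2/\epsilon)^{C/\epsilon}\log(2d)$.*

The uniform case uses a single group, for which Lemma 1 is a version of the theorem of Kelman et al. (2020). We include it because bounded inputs are the usual setting for $\ell_\infty$ attacks.

### 4.3. Generalization of the surrogate and adversarial risks

Without a restriction on the architecture, minimizing $R_n(f)+\lambda J(f)$ can fail. For $d\ge3$, a network can fit the labels on narrow cones around the training inputs at arbitrarily small Jacobian cost. We therefore let the labels act through the dictionary. Put $\mathcal G=(B\operatorname{conv}\mathcal H_{\epsilon/2})^k$, and let $(\hat f,\hat g)\in\mathcal F\times\mathcal G$ minimize
$$
R_n(g)+\mathbb E\|f(x)-g(x)\|_1+\lambda J(f) \tag{4}
$$
to within $kB/\sqrt n$. The last two terms involve only the known input law.

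**Theorem 2.** *Let $\lambda\ge0$ and $\epsilon\in(0,1]$. Under either input law of Theorem 1, with probability at least $1-\delta$,*
$$
\hat R_\lambda(\hat f)\le\inf_{f\in\mathcal F}\hat R_{\lambda+\epsilon}(f)+CkB\sqrt{\frac{P_{\epsilon/2}+\log(2/\delta)}n}.
$$

Taking $\epsilon=\lambda\le1$ replaces the parameter count by $e^{O(1/\lambda^2)}\log d$ for Gaussian inputs. Since $\mathcal F$ is arbitrary, we can also apply the theorem to truncated distances from a decision boundary. This controls the adversarial risk without a Taylor approximation.

**Theorem 3.** *Let $\Psi$ be any nonempty family of Borel classifiers, possibly all of them. Let $\rho\ge0$ and $\epsilon,a\in(0,1]$. Under either input law of Theorem 1, there is a learning rule $\hat\psi\in\Psi$ such that, with probability at least $1-\delta$,*
$$
\tilde R_\rho(\hat\psi)\le(1+a)\inf_{\psi\in\Psi}\tilde R_{\rho+\epsilon}(\psi)+Ck\sqrt{\frac{P_{a\epsilon/2}+\log(2/\delta)}n}.
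$$

### 4.4. Matching lower bounds

In this subsection the inputs are Gaussian, $k=2$, $B=3$, and the loss is cross entropy. Learning rules may be randomized.

**Theorem 4.** *Let $d\ge2^{16}$, $0<\epsilon\le c$ and*
$$
n\le c\min\{e^{c/\epsilon^2},\sqrt d\}\log d .
$$
*For every learning rule with output $\hat f:\mathbb R^d\to\mathbb R^2$, there is a labeling by a bias-free ReLU classifier $\psi$ with $\tilde R_\epsilon(\psi)\le1/100$ for which the following holds. With probability at least $1/2$, the classification error of $\hat f$ is at least $1/10$, and*
$$
R(\hat f)\ge\inf_{f\in\mathcal F_{\rm net}}\hat R_\epsilon(f)+\tfrac1{20}.
$$

Consequently, for small $\epsilon$ and $d\ge e^{c/\epsilon^2}$, each of the goals
$$
\hat R_\epsilon(\hat f)\le\inf_{\mathcal F_{\rm net}}\hat R_{2\epsilon}+\tfrac1{25},
\qquad
\tilde R_\epsilon(\hat\psi)\le2\inf_\psi\tilde R_{2\epsilon}(\psi)+\tfrac1{25}
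$$
has sample complexity $e^{\Theta(1/\epsilon^2)}\log d$ at confidence $2/3$. The same arguments determine the rate under a Jacobian constraint.

**Theorem 5.** *Put $\nu=n/\log d$ and $\mathcal F_r=\{f\in\mathcal F_{\rm net}:J(f)\le r\}$. If $C\le\nu\le d^{1/4}$ and $1\le r\le\sqrt{\log\nu}$, then*
$$
\frac{cr}{\sqrt{\log\nu}}\le\inf_{\hat f}\ \sup_{y\mid x}\Big(\mathbb ER(\hat f)-\inf_{f\in\mathcal F_r}R(f)\Big)\le\frac{Cr}{\sqrt{\log\nu}},
$$
*where $\hat f$ ranges over learning rules whose predictions lie in $[-3,3]^2$.*

The Frobenius penalty admits no bound logarithmic in $d$. For a unit vector $v$, the labels $\operatorname{sign}(v^\top x)$ are fitted to risk $1/100$ by a clipped linear network with $\mathbb E\|\nabla_xf\|_F^2\le C$. There are $2^{cd}$ such labelings with pairwise disagreement at least $1/5$. Since $n$ labels allow at most $2^n$ outputs, reaching error below $1/10$ requires $n\ge cd$.

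## 5. Conclusion

Under Gaussian inputs, the $\ell_1$ Jacobian norm controls sample complexity with no restriction on the architecture. The effective number of parameters is $e^{\Theta(1/\lambda^2)}\log d$. The lower bound also shows that a weak penalty cannot by itself guarantee generalization from a small sample.

These results are statistical. They use a known product input law and the population penalty, and we do not claim that (4) can be solved efficiently. We have not determined the sharp order when $\log d\ll1/\lambda^2$, or for uniform inputs.

## Appendix A. Proofs

**Proof of Lemma 1.** Partition each $V_j$ into $4^{q_j}$ blocks, allowing empty ones. The partition will be chosen at the end. For a block $b$, define the label
$$
z_b(\alpha)=\begin{cases}\alpha_b,&|\alpha_b|\le1,\\ *,&|\alpha_b|\ge2,\end{cases}
$$
where $\alpha_b$ is the restriction of $\alpha$ to $b$.

For a union $A$ of blocks, let $z_A$ list their labels. Fix the coordinates outside $A$, draw $\alpha$ from the spectral distribution of the restricted function, and take the Shannon entropy $H(z_A)$. Let $\mathcal S(A)$ be the average of this entropy over the fixed coordinates. Put $\mathcal E(A)=\sum_{v\in A}\kappa_vI_v(F)$. The influences of restrictions average to those of $F$, so in the next two steps we may assume that there are no outside coordinates.

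*Splitting.* For disjoint unions of blocks $A,A'$, we claim that
$$
\mathcal S(A\cup A')\le\mathcal S(A)+\mathcal S(A')+3\mathcal E(A\cup A'). \tag{A.1}
$$
Let $\Pi_z$ project $L^2(\Omega_A)$ onto the span of the basis functions with label $z$, and put $h_z(\omega_{A'})=\|\Pi_zF(\cdot,\omega_{A'})\|_2$. By Parseval's identity, $\mathbb P(z_A=z)=\mathbb Eh_z^2$ under the spectral distribution of $F$. Hence
$$
H(z_A)=\sum_z\eta(\mathbb Eh_z^2)=\mathcal S(A)+\sum_z\operatorname{Ent}(h_z^2).
$$
For $v\in A'$, the reverse triangle inequality and orthogonality give
$$
\sum_z\mathbb E\big(h_z(\omega_{A'})-h_z(\omega_{A'}^v)\big)^2\le\mathbb E(F(\omega)-F(\omega^v))^2=2I_v(F).
$$
Proposition 2 yields $H(z_A)\le\mathcal S(A)+3\mathcal E(A')$. Adding the symmetric inequality and using subadditivity of entropy proves (A.1).

*One block.* We claim that
$$
\mathcal S(b)\le11\,\mathcal E(b). \tag{A.2}
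$$
Write $\mathcal E=\mathcal E(b)$ and $\tau=\operatorname{Var}F$, so that $\tau\le\mathcal E$ by (2). The zero label contributes $\eta(1-\tau)\le\tau\le\mathcal E$.

Since $\eta(s^2)\le|s|$, every function $h$ satisfies
$$
\eta(\mathbb Eh^2)\le\operatorname{Ent}(h^2)+\mathbb E|h|. \tag{A.3}
$$
For $h=F-\mathbb EF$ we have $\mathbb E|h|=\mathbb Eh^2=\tau$, so Proposition 2 gives $\eta(\tau)\le4\mathcal E$. The label $*$ has probability at most $\tau$, and $\eta(s)+s$ increases on $[0,1]$. This label therefore contributes at most $\eta(\tau)+\tau\le5\mathcal E$.

For $v\in b$, put $g_v=\mathbb E[F\mid\omega_v]-\mathbb EF$ and $\tau_v=\mathbb Eg_v^2$. Both $\tau_v$ and $\mathbb E|g_v|$ are at most $I_v(F)$, by (2) and Jensen's inequality. The labels supported exactly on $v$ have total probability $\tau_v$, and there are at most $e^{\kappa_v}$ of them. By concavity, (A.3) and Proposition 2, they contribute at most
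$$
\eta(\tau_v)+\kappa_v\tau_v\le4\kappa_v\tau_v+\mathbb E|g_v|\le5\kappa_vI_v(F).
$$
Summing the three kinds of contribution proves (A.2).

*Order of the splits.* First separate $V_1$ from the other groups, then $V_2$ from those remaining, and so on. Next halve the collection of blocks in each $V_j$, doing so $2q_j$ times. A variable in $V_j$ takes part in at most $j+2q_j$ splits. Thus, for every partition,
$$
\mathcal S(V)\le\sum_j(11+3j+6q_j)\kappa_jI_{V_j}(F). \tag{A.4}
$$

*Choice of the partition.* Assign the variables of each group independently and uniformly to its blocks. Say that $\alpha$ collides if one of its labels is $*$. If $\alpha$ has $s$ nonzero entries in $V_j$, it collides there with probability at most
$$
\min\{1,s^24^{-q_j}\}\le s2^{-q_j}.
$$
By (2), the spectral mean of $s$ is $I_{V_j}(F)$. We can therefore fix a partition for which the colliding indices have spectral mass at most $\sum_j2^{-q_j}I_{V_j}(F)$.

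A noncolliding $\alpha$ has $|\alpha|\le Q$ and is determined by its labels. Its label list consequently has probability exactly $\hat F(\alpha)^2$. If this is below $e^{-\Lambda}$, it contributes at least $\Lambda\hat F(\alpha)^2$ to $\mathcal S(V)$. The noncolliding indices outside $\mathcal A$ thus have total mass at most $\mathcal S(V)/\Lambda$. Combining this with (A.4) proves the lemma. ∎

**Proof of Lemma 2.** Let $N=\lfloor e^\Lambda\rfloor$. Let $\mathcal T$ consist of the signs of real linear combinations of at most $N$ functions $\chi_\alpha$ with $|\alpha|\le Q$.

There are at most $(K|V|)^{NQ}$ lists of $N$ such basis functions. Each list involves at most $NQ$ variables, which have at most $K^{NQ}$ joint values. The signs of its linear combinations have VC dimension at most $N$, so Sauer's lemma bounds their number by $(K^{NQ}+1)^N$. This gives the stated bound on $|\mathcal T|$.

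For $s\in[-1,1]$, put $F_s=\operatorname{sign}(F-s)$. Then
$$
F=\tfrac12\int_{-1}^1F_s\,ds,\qquad I_v(F)=\tfrac12\int_{-1}^1I_v(F_s)\,ds .
$$
Let $p_s$ be the part of the expansion of $F_s$ retained by Lemma 1. It has at most $N$ terms, so $\operatorname{sign}p_s\in\mathcal T$. Pointwise,
$$
|F_s-\operatorname{sign}p_s|\le2(F_s-p_s)^2 .
$$
Set $G=\frac12\int_{-1}^1\operatorname{sign}p_s\,ds$. This is a finite convex combination because $F$ takes finitely many values. Integrating the bound of Lemma 1 over $s$ completes the proof. ∎

**Proof of Lemma 3.** We describe one coordinate and take $d$ independent copies. Partition $\mathbb R$ into the zones
$$
Z_1=\{|s|\ge t_1\},\qquad Z_j=\{t_j\le|s|<2t_j\}\quad(1<j<M),\qquad Z_M=\{|s|<2\}.
$$
Let $Y_j\in Z_j\cup\{\varnothing\}$ be independent, with
$$
\mathbb P(Y_j\in E)=\frac{\gamma(E)}{\gamma(Z_j\cup\dots\cup Z_M)}\qquad(E\subseteq Z_j).
$$
Every denominator lies in $[1/2,1]$, and $Y_M$ is never empty. Let $x$ be the first nonempty $Y_j$. The probability that $Y_1,\dots,Y_{j-1}$ are empty telescopes to the $j$-th denominator, so $x\sim\gamma$.

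Divide $[-T,T]$ into cells of length $1/T$, and regard the two tails as two more cells. Up to endpoints, each zone is a union of cells. Let $\omega_j$ record the cell of $Y_j$, or $\varnothing$. Its $d$ copies form $V_j$.

A bounded cell in $Z_j$ has probability at least $\varphi(2t_j)/T$. A tail cell has probability at least $\varphi(T+1/T)/T$, where $T=2t_1$. For $j<M$, the empty value has probability at least $1/2$. All these bounds exceed $e^{-\kappa_j}$.

*Approximation.* Let $h$ be Lipschitz on $\mathbb R$, and let $Uh$ be its Gaussian average on each cell. On a bounded cell $E$, the density varies by a factor of at most $e$. Hence
$$
\int_E|h-Uh|\,d\gamma\le\gamma(E)\int_E|h'(s)|\,ds\le\frac eT\int_E|h'|\,d\gamma .
$$
On the right tail, $\bar\Phi(s)\le\varphi(s)/s$ gives
$$
\int_T^\infty|h-Uh|\,d\gamma\le2\int_T^\infty|h-h(T)|\,d\gamma\le2\int_T^\infty|h'(s)|\bar\Phi(s)\,ds\le\frac2T\int_T^\infty|h'|\,d\gamma .
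$$
The left tail is symmetric.

In dimension $d$ we have $F(\omega)=(U_1\cdots U_df)(x)$, where $U_i$ acts on coordinate $i$. These operators are $L^1$ contractions, so
$$
\mathbb E|f-F|\le\sum_i\mathbb E|f-U_if|\le3J(f)/T.
$$

*Influences.* In one dimension, let $x'$ result from resampling $Y_j$. Suppose $s$ lies strictly between $x$ and $x'$. Since both are Gaussian, this has probability at most $2\bar\Phi(|s|)$. It also requires $Y_j$ or its replacement to be nonempty, which has probability at most $8\bar\Phi(t_j)$. For $j=M$, the latter bound holds because $8\bar\Phi(1)>1$. The probability is therefore at most
$$
8\bar\Phi(\max\{t_j,|s|\})\le8\varphi(s)/t_j .
$$
Integrating against $|h'(s)|$ gives $\mathbb E|h(x)-h(x')|\le8\,\mathbb E|h'|/t_j$.

Apply this to $f$ along coordinate $i$. If $v$ is the corresponding variable of $V_j$, then $F(\omega)-F(\omega^v)$ is the conditional expectation of $f(x)-f(x')$ given $(\omega,\omega^v)$. Thus $I_v(F)\le8\,\mathbb E|\partial_if|/t_j$, and we sum over $i$. ∎

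**Proof of Theorem 1.** Choose the least $M$ with $T=2^M\ge35/\epsilon$. Then $M\ge6$ and $M(M+3)\le T$. Use Lemma 3, and set $q_j=2j$ and $\Lambda=156T^2$ in (3). We obtain
$$
\begin{aligned}
\sum_j\frac{\beta_j}{t_j}
&\le\frac1T\sum_j2^{-j}+\frac{26}\Lambda\sum_jj\Big(2t_j+\frac{M+3}{t_j}\Big)\\
&\le\frac1T+\frac{26}{\Lambda}\big(4T+2M(M+3)\big)\le\frac2T .
\end{aligned}
$$
Lemmas 2 and 3 give a $G\in\operatorname{conv}\mathcal T$ with
$$
\mathbb E|f(x)-G(\omega)|\le(3+32)J(f)/T\le\epsilon J(f).
$$
Define $\mathcal H_\epsilon=\{\mathbb E[h(\omega)\mid x]:h\in\mathcal T\}$ and $g=\mathbb E[G\mid x]$. Jensen's inequality preserves the error bound. Since $Q\le2T^4$, $|V|=dM$ and $T\le70/\epsilon$, Lemma 2 gives the required cardinality.

For uniform inputs, choose the least $q$ with $2^q\ge9/\epsilon$. Let $\omega$ consist of the first $q$ binary digits of every coordinate, forming one group with $\kappa_1=1$. Then $F=\mathbb E[f\mid\omega]$ satisfies $\mathbb E|f-F|\le2^{-q}J(f)$. Resampling digit $t$ moves a coordinate across a given point with probability at most $2^{1-t}$, so $I_V(F)\le2J(f)$.

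Take $q_1=q$ and $\Lambda=(14+6q)2^q$, so that $\beta_1=2^{1-q}$. The same construction now has error at most $9\cdot2^{-q}J(f)$, and $\Lambda\le C\epsilon^{-1}\log(2/\epsilon)$. ∎

**Proof of Theorem 2.** By Proposition 1, the loss class of $\mathcal G$ has Rademacher complexity at most $2kB\sqrt{2P_{\epsilon/2}/n}$. Differences of its members have at most twice this complexity and lie in $[-2kB,2kB]$. With probability at least $1-\delta$, therefore,
$$
R(g')-R(g)\le R_n(g')-R_n(g)+\Delta\qquad\text{for all }g,g'\in\mathcal G,
$$
where $\Delta=CkB\sqrt{(P_{\epsilon/2}+\log(2/\delta))/n}$.

Fix $f\in\mathcal F$. Applying Theorem 1 to each output of $f/B$ gives a $g\in\mathcal G$ with $\mathbb E\|f-g\|_1\le\epsilon J(f)/2$. Put $\Delta'=\Delta+kB/\sqrt n$. The Lipschitz property of the loss and the choice of $(\hat f,\hat g)$ give
$$
\begin{aligned}
\hat R_\lambda(\hat f)&\le R(\hat g)+\mathbb E\|\hat f-\hat g\|_1+\lambda J(\hat f)\\
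&\le R(g)+\mathbb E\|f-g\|_1+\lambda J(f)+\Delta'\\
&\le R(f)+2\,\mathbb E\|f-g\|_1+\lambda J(f)+\Delta'\\
&\le\hat R_{\lambda+\epsilon}(f)+\Delta'.
\end{aligned}
$$
Taking the infimum over $f$ completes the proof. ∎

**Proof of Theorem 3.** For $\psi\in\Psi$ and a class $j$, let $D_j(x)$ be the $\ell_\infty$ distance from $x$ to $\{\psi\ne j\}$. Put
$$
u^\psi_j(x)=\min\{1,\max\{0,(D_j(x)-\rho)/\epsilon\}\},
$$
and use the loss $\ell(u,y)=1-u_y$. A successful attack of radius $\rho$ forces $u^\psi_y(x)=0$. Conversely, $u^\psi_y(x)<1$ implies a successful attack of radius $\rho+\epsilon$. Hence
$$
\tilde R_\rho(\psi)\le R(u^\psi)\le\tilde R_{\rho+\epsilon}(\psi).
$$

Almost everywhere, $\|\nabla u^\psi_j\|_1\le1/\epsilon$, and this gradient vanishes unless $\rho<D_j(x)<\rho+\epsilon$. These inequalities force $j=\psi(x)$. They also imply that two different classes are predicted within distance $\rho+\epsilon$ of $x$, so an attack succeeds whatever the label. Thus
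$$
J(u^\psi)\le\tilde R_{\rho+\epsilon}(\psi)/\epsilon .
$$
Apply Theorem 2 to $\mathcal F=\{u^\psi:\psi\in\Psi\}$, with $B=1$, $\lambda=0$ and $a\epsilon$ in place of $\epsilon$. Return a classifier $\hat\psi$ with $u^{\hat\psi}=\hat f$. ∎

**Proof of Theorem 4.** We combine maxima of Gaussian coordinates, which give the extremal sets in Keller et al. (2012), with a counting argument of the kind used by Benedek and Itai (1991). We keep two size parameters for use in Theorem 5.

Let $1\le m\le m'\le\sqrt d/2$, $N=m+m'$ and $s=\lfloor\sqrt d\rfloor$. Outside the first $m'$ coordinates, choose $m$ disjoint groups of $s$ coordinates. For a selection $\mathbf i=(i_1,\dots,i_m)$ of one coordinate per group, put
$$
u_{\mathbf i}(x)=\max_{l\le m}x^{i_l}-\max_{i\le m'}x^i,
$$
and label $x$ by its sign. This is a bias-free ReLU network, since $\max\{a,b\}=\sigma(a-b)+\sigma(b)-\sigma(-b)$.

*The selection is hard to learn.* By exchangeability, two selections differing in $t$ groups give different labels with probability
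$$
2\cdot\frac t{N+t}\cdot\frac{m'}N .
$$
For $t\ge m/2$ this is at least $2m/(5N)$. Any one classifier therefore has error below $m/(5N)$ for at most $2^ms^{m/2}$ selections.

Draw $\mathbf i$ uniformly, and condition on the training inputs and the learner's random seed. The learner has at most $2^n$ possible outputs. Its probability of reaching error below $m/(5N)$ is thus at most $2^{n+m}s^{-m/2}$. Since $d\ge2^{16}$, we have $\log_2s\ge\max\{8,\frac12\log d\}$, so this probability is at most $1/2$ when $n\le\frac m8\log d$. For such $n$, some selection satisfies
$$
\mathbb P\Big(\text{classification error of }\hat f\ge\frac m{5N}\Big)\ge\frac12 . \tag{A.5}
$$

*The target has a small Jacobian.* Write $u=u_{\mathbf i}$, and let $p$ be its continuous density. Integration by parts gives
$$
p(0)=mm'\int\varphi^2\Phi^{N-2}=\frac{mm'}{N(N-1)}\,\mathbb E\max_{i\le N}x^i\le\frac mN\sqrt{2\log N}.
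$$
Let $f_w\in\mathcal F_{\rm net}$ be $(u/w,-u/w)$ clipped to $[-3,3]^2$. Since $\|\nabla u\|_1=2$ almost everywhere, as $w\downarrow0$,
$$
R(f_w)\to\ell_0:=\log(1+e^{-6}),\qquad J(f_w)=\frac4w\mathbb P(|u|<3w)\to24p(0). \tag{A.6}
$$

*Choice of sizes.* Take $m=m'=\lfloor\frac12\min\{e^{c_0/\epsilon^2},\sqrt d\}\rfloor$ with $c_0=10^{-6}/2$. For sufficiently small $c$ in the theorem, $m\ge1$ and $n\le\frac m8\log d$. Moreover $\epsilon p(0)\le1/2000$.

Now $u$ is a difference of two independent, identically distributed variables, so $p\le p(0)$ by the Cauchy–Schwarz inequality. Its sign has adversarial risk at most
$$
\mathbb P(|u|\le2\epsilon)\le4\epsilon p(0)<1/100.
$$
By (A.6), $\inf_{\mathcal F_{\rm net}}\hat R_\epsilon\le\ell_0+0.012<0.015$. On the event in (A.5), the classification error is at least $1/10$, so $R(\hat f)\ge(\log2)/10>0.069$. ∎

**Proof of Theorem 5.** For the upper bound, apply Theorem 2 to $\mathcal F_r$ with $\lambda=0$ and $\epsilon=C'/\sqrt{\log\nu}$. For a sufficiently large absolute constant $C'$, we have $P_{\epsilon/2}\le\sqrt\nu\log(2d)$. Integrating the tail bound gives expected excess risk at most
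$$
\epsilon r+C\nu^{-1/4}\le Cr/\sqrt{\log\nu}.
$$

For the lower bound, use the preceding construction with
$$
m=\lceil8\nu\rceil,\qquad N=\big\lceil100m\sqrt{\log\nu}/r\big\rceil,\qquad m'=N-m .
$$
For large $\nu$, we have $2m\le N\le\nu^2/2\le\sqrt d/2$ and $d\ge2^{16}$. Also $n\le\frac m8\log d$ and $24p(0)\le0.48r$. By (A.6), $f_w\in\mathcal F_r$ for small $w$, so $\inf_{\mathcal F_r}R=\ell_0$.

Every prediction in $[-3,3]^2$ has loss at least $\ell_0$, and a misclassification has loss at least $\log2$. By (A.5), the expected excess risk is at least
$$
(\log2-\ell_0)\frac m{10N}\ge\frac{cr}{\sqrt{\log\nu}}.\qquad ∎
$$
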